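# SHARP REGRET OF ADA+ AND ITS GENERIC FRAMEWORK WITHOUT BOUNDED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Although gradient noise in deep learning is often heavy-tailed, the regret guarantees of ADAPLUS (ADA+), PADAM and AMSGRAD assume bounded gradients. This work removes that assumption. We determine the worst-case expected regret of the ADA+ framework, up to constant factors, for every concave adjustment function $\Phi(\cdot)$, every non-increasing learning rate schedule and every convex moment condition on the gradients. With finite variance, ADAPLUS has regret $\Theta(T^{3/4})$ under the schedule $\alpha/\sqrt t$ and $\Theta(T^{5/8})$ under the best schedule. With a finite $q$-th moment, $1<q\le2$, it can be tuned to the minimax rate exactly when $q\le3/2$. We also give a problem class on which ADAPLUS is optimal, while SGDM and AMSGRAD lose a power of $T$ for every schedule and offset. For bounded gradients, the analysis removes the logarithmic factor, the momentum decay and the condition $\beta_1<\sqrt{\beta_2}$ from the original guarantee.

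## 1 INTRODUCTION

Adaptive methods such as ADAGRAD (Duchi et al., 2011) and ADAM (Kingma & Ba, 2015) scale each coordinate by a statistic of its past gradients. AMSGRAD (Reddi et al., 2018) secures convergence by keeping the running maximum of this statistic, and PADAM (Chen & Gu, 2018) raises the maximum to a smaller power. The ADA+ paper describes these methods and SGD WITH MOMENTUM (SGDM) through one function $\Phi(\cdot)$ and recommends a square root with an offset. Its Theorem 1 gives $\widetilde O(\sqrt T)$ regret when gradients are bounded, momentum decays and $\beta_1<\sqrt{\beta_2}$.

On the one hand, later analyses have relaxed the conditions on the parameters. Alacaoglu et al. (2020) allow constant momentum in AMSGRAD and ask whether the factor $\sqrt{\log T}$ can be removed from its data-dependent bound. Zhang et al. (2026) obtain $O(\sqrt T)$ regret for any exponent with a modified update. Both works assume bounded gradients. On the other hand, Liu (2025) shows that a finite $q$-th moment, $1<q\le2$, suffices for online gradient descent and ADAGRAD to reach the optimal regret $T^{1/q}$. Those methods have neither momentum nor a running maximum. Jin et al. (2026) give sharp heavy-tailed rates for ADAM, but for stationarity on smooth objectives with $\beta_2=1-1/T$. To our knowledge, the worst-case regret of the ADA+ framework under moment assumptions has not been determined, even for AMSGRAD.

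In this work, we first prove a regret inequality valid for arbitrary gradients. We then derive a formula for the worst-case expected regret, with matching upper and lower bounds. Under bounded gradients, every $\Phi$ gives the rate $\sqrt T$. Under moment assumptions the rates differ, and the formula identifies exactly which $\Phi$ are optimal.

The upper bounds use the momentum decomposition of Alacaoglu et al. (2020) and the way Liu (2025) exploits a bounded domain. Related truncated quadratic terms appear in Orabona & Pál (2018). Rare large gradients are a classical tool for lower bounds (Nemirovski & Yudin, 1983). They have been used against adaptive methods by Chezhegov et al. (2025), Ou & Wang (2026) and Jin et al. (2026), the last of whom also count the recovery time after such a gradient.

## 2 PRELIMINARIES AND MOTIVATIONS

### 2.1 NOTATIONS

Operations on vectors are element-wise, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with $\ell_\infty$-diameter at most $D$. We write $\Pi_{\mathcal X,A}(z)=\arg\min_{x\in\mathcal X}\|A^{1/2}(x-z)\|_2$. For convex losses $f_t$, the regret is

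$$R_T=\sum_{t=1}^T f_t(\theta_t)-\inf_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$

The symbol $\asymp$ denotes equality up to positive constant factors.

We call $\Phi:[0,\infty)\to(0,\infty)$ *admissible* if it is non-decreasing and $\Phi(cs)\le c\,\Phi(s)$ for all $c\ge1$. Every positive non-decreasing concave function is admissible, and so is $\max\{s,\varepsilon\}$. An admissible function is continuous on $(0,\infty)$ and satisfies

$$\Phi(r)\le(1+r/z)\,\Phi(z)\qquad(r\ge0,\ z>0).\tag{2.1}$$

### 2.2 MOTIVATIONS

The four types in the ADA+ paper are admissible, and each grows like a power $s^a$.

- Type I **SGDM**: $\Phi(s)=1$, so $a=0$.
- Type II **AMSGRAD**: $\Phi(s)=s+\varepsilon$ or $\max\{s,\varepsilon\}$, so $a=1$.
- Type III **PADAM**: $\Phi(s)=(s+\varepsilon)^{1/4}$, so $a=1/4$.
- Type IV **ADAPLUS**: $\Phi(s)=\sqrt{s+\Delta}$, so $a=1/2$.

A large gradient does harm in two ways. It stays in the running maximum and shortens all later steps, which we call *freezing*. Zhang et al. (2026) also discuss this effect. It also throws the iterate away from the optimum, which we call *jitter*. Faster growth of $\Phi$ increases the first cost and reduces the second. We show that these two costs account for the whole worst-case regret.

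## 3 THE FRAMEWORK AND GRADIENT MODEL

### 3.1 GENERIC FRAMEWORK

We keep the running maximum and use the projection metric from the original analysis of ADAPLUS.

---

**Algorithm 1** GENERIC FRAMEWORK

**Input:** $\theta_1\in\mathcal X$; $\{\alpha_t\}$; $\{\beta_{1t}\}$; $\beta_2\in[0,1)$; $p\ge1$; admissible $\Phi$.

Set $m_0=v_0=\hat v_0=0$. For $t=1,\dots,T$:

1. Receive $g_t$ and set $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$.
2. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
3. Set $r_t=\hat v_t^{1/p}$ and $\eta_t=\alpha_t/\Phi(r_t)$.
4. Set $\theta_{t+1}=\Pi_{\mathcal X,\operatorname{diag}\Phi(r_t)}(\theta_t-\eta_tm_t)$.

---

ADAPLUS is the case $p=1$, $\Phi(s)=\sqrt{s+\Delta}$. Throughout, $T\ge2$, and the schedules $\alpha_t>0$ and $0\le\beta_{1t}\le\beta_1<1$ are deterministic and non-increasing. Constant momentum is allowed. No relation between $\beta_1$ and $\beta_2$ is required.

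### 3.2 GRADIENT MODEL

Let $\Psi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Psi(0)=0$ and $\Psi(1)=1$. The losses are fixed in advance. With $\mathbb E_{t-1}$ denoting expectation given the past, we assume

$$\mathbb E_{t-1}g_t\in\partial f_t(\theta_t),\qquad \mathbb E_{t-1}\Psi(|g_{t,i}|/G)\le1\quad\text{for all }t,i.\tag{3.1}$$

The choice $\Psi(s)=s^q$ is a $q$-th moment bound, and $\Psi(s)=(e^{s^2}-1)/(e-1)$ is a sub-Gaussian bound. Bounded gradients correspond to $\Psi=\infty$ on $(1,\infty)$. The quantity

$$S=\max\{s:\Psi(s)\le T\}\in[1,T]$$

measures, in units of $G$, how large a gradient is likely to be possible within $T$ rounds.

We write $\mathfrak R_T$ for the supremum of $\mathbb ER_T$ over all sets $\mathcal X$, initial points, losses and gradients satisfying these conditions.

## 4 CONVERGENCE ANALYSIS

All proofs are in Appendix A, with auxiliary lemmas in Appendix B. The first result makes no assumption on the gradients. Let $M_i=\max_{t\le T}|g_{t,i}|$.

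**Theorem 1.** *For all $g_1,\dots,g_T\in\mathbb R^d$ and $u\in\mathcal X$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\langle g_t,\theta_t-u\rangle\le\sum_{i=1}^d\left[\frac{D^2}{2\eta_{T,i}}+\frac{1+\beta_1}{1-\beta_1}\sum_{t=1}^T\min\Big\{\frac{\eta_{t,i}g_{t,i}^2}{2},D|g_{t,i}|\Big\}+\frac{\beta_1DM_i}{1-\beta_1}\right].\tag{4.1}$$

**Corollary 1.** *Let $g_t\in\partial f_t(\theta_t)$ and $\alpha_t=\alpha/\sqrt t$. Then ADAPLUS satisfies*

$$R_T\le\sum_{i=1}^d\left[\frac{D^2\sqrt T}{2\alpha}\sqrt{\hat v_{T,i}+\Delta}+\frac{\alpha(1+\beta_1)\sqrt{M_i}}{(1-\beta_1)\sqrt{1-\beta_2}}\|g_{1:T,i}\|_2+\frac{\beta_1DM_i}{1-\beta_1}\right].\tag{4.2}$$

*For AMSGRAD ($p=2$), the same bound holds with $\Phi(r_{T,i})$ in place of $\sqrt{\hat v_{T,i}+\Delta}$ and $1$ in place of $\sqrt{M_i}$.*

The factor $\sqrt{M_i}$ replaces a factor $\sqrt{G_\infty}$ that the ADA+ paper derives in its equation (B.4) but omits from its theorem. Since $M_i\le\|g_{1:T,i}\|_2$, the AMSGRAD case is the logarithm-free bound asked for by Alacaoglu et al. (2020).

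We now state the main result. For an admissible function $\phi$, set $\lambda_t(s)=G\alpha_t/(D\phi(s))$ and $1/\lambda_0=0$. Define the freezing and jitter costs

$$F=\min_{\tau\in\{0,\dots,T\}}\Big\{\frac1{\lambda_\tau(S)}+T-\tau\Big\},\qquad J=\sum_{t=1}^T\Lambda_t,\quad\Lambda_t=\max_{1\le s\le S}\frac{s\min\{1,s\lambda_t(s)\}}{\Psi(s)}.\tag{4.3}$$

**Theorem 2.** *Let $\phi(s)=\Phi(Gs)$. Then*

$$\mathfrak R_T\asymp dDG\,(F+J),\tag{4.4}$$

*with constants depending only on $\beta_1$ and $\beta_2$. The lower bound already holds on a cube, with Lipschitz losses and independent symmetric noise.*

*If $\mathcal X=[-D/2,D/2]^d$ and coordinate $i$ has its own scale $G_i$ in (3.1), the worst-case expected regret is $\asymp D\sum_iG_i(F_i+J_i)$, where $F_i,J_i$ are computed with $G=G_i$.*

Since $\beta_2$ is close to $1$ in practice, we also determine the dependence on it. The next theorem covers ADAPLUS for every $q\ge1$.

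**Theorem 3.** *Let $\Psi(s)=s^q$ with $q\ge p$, and let*

$$\phi(s)=\Phi\big(G\max\{1,(1-\beta_2)^{1/p}s\}\big).$$

*Then (4.4) holds with constants depending only on $\beta_1$, $q/p$ and $\Phi(G)/\Phi(0)$.*

Three corollaries follow. Let $\mathfrak R_T^{\rm std}$ be the value of $\mathfrak R_T$ for $\alpha_t=\alpha/\sqrt t$ with fixed $\alpha$. Let $\mathfrak R_T^{\rm opt}$ be its infimum over all non-increasing schedules, which may depend on $T$. In these corollaries, constants may depend on all fixed parameters.

**Corollary 2.** *If $\Psi(s)\ge s^2$ for $s\ge1$, then*

$$\mathfrak R_T^{\rm std}\asymp\sqrt T\,\Phi(GS),\qquad\mathfrak R_T^{\rm opt}\asymp\sqrt{T\,\Phi(GS)}.$$

*Suppose instead that $\beta_2$ may vary with $T$, that $\Phi$ is unbounded, and that $\Psi(s)=s^q$ with $q\ge\max\{2,p\}$. Then each of the two regrets is $O(\sqrt T)$ if and only if $1-\beta_2=O(T^{-p/q})$.*

**Corollary 3.** *Let $\Psi(s)=s^q$ with $1<q\le2$, and let $\Phi(s)\asymp s^a$ as $s\to\infty$, where $0\le a\le1$. Then*

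$$\mathfrak R_T^{\rm std}\asymp\begin{cases}T^{1-\frac{q-1}{2(1-a)}},&a\le1-q/2,\\[2pt] T^{\min\{1,\frac12+\frac aq\}},&a>1-q/2,\end{cases}\qquad\mathfrak R_T^{\rm opt}\asymp T^{\max\{\frac1q,\frac12+\frac a{2q}\}}.$$

No algorithm that observes only the $g_t$ can improve on $T^{1/q}$ (Lemma 1). We can describe all adjustment functions that attain this rate.

**Corollary 4.** *Let $\Psi(s)=s^q$ with $1<q\le2$, and let $\Phi$ be admissible.*

1. *$\mathfrak R_T^{\rm std}=O(T^{1/q})$ if and only if $\Phi(s)\asymp s^{1-q/2}$ as $s\to\infty$.*
2. *$\mathfrak R_T^{\rm opt}=O(T^{1/q})$ if and only if there is a constant $C$ with $\Phi(s')/\Phi(s)\le C(s'/s)^{2-q}$ for all $1\le s\le s'$.*

## 5 COMPARISON OF OPTIMIZERS

### 5.1 A COMMON GRADIENT SCALE

Table 1: Exact exponent of $T$ in $\mathfrak R_T^{\rm std}$, followed by that in $\mathfrak R_T^{\rm opt}$, for fixed $\beta_1,\beta_2$.

| Gradients | Minimax | SGDM | PADAM | ADAPLUS | AMSGRAD |
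|---|---|---|---|---|---|
| Bounded | 1/2 | 1/2, 1/2 | 1/2, 1/2 | 1/2, 1/2 | 1/2, 1/2 |
| $q=2$ | 1/2 | 1/2, 1/2 | 5/8, 9/16 | 3/4, 5/8 | 1, 3/4 |
| $q=3/2$ | 2/3 | 3/4, 2/3 | 2/3, 2/3 | 5/6, 2/3 | 1, 5/6 |

**Summary of behaviors.** Under the standard schedule, AMSGRAD has linear worst-case regret already at finite variance, whereas ADAPLUS has sublinear regret for every $q>1$. With sub-Gaussian gradients, the regret of ADAPLUS is $\Theta(\sqrt T(\log T)^{1/4})$. As usual for worst-case bounds, the hard instance may depend on $T$.

### 5.2 UNEQUAL GRADIENT SCALES

In Table 1, tuned SGDM is never beaten. When coordinates have different scales, both ends of the framework become suboptimal.

**Corollary 5.** *Let $d=\lceil T^{1/3}\rceil$, $\mathcal X=[-\frac12,\frac12]^d$, $\Psi(s)=s^{3/2}$ and $G_i=i^{-3}$. Fix $\beta_1,\beta_2$.*

1. *ADAPLUS with $0<\Delta\le1$ and $\alpha_t=T^{1/6}/\sqrt t$ has worst-case expected regret $O(T^{2/3})$, which is minimax optimal.*
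2. *Every affine $\Phi(s)=b_0+b_1s$, with $b_0>0$ and $b_1\ge0$, has worst-case expected regret $\Omega(T^{19/27})$. This holds uniformly over $b_0,b_1,p$ and the non-increasing schedule, all of which may depend on $T$.*

Since $19/27>2/3$, the concavity advocated in the ADA+ paper gives a polynomial advantage within the framework. This comparison does not include ADAGRAD, which lies outside it.

## 6 FUTURE WORK

1. **The dependence on $\beta_2$ when $p>q$.** Theorem 2 covers this case for each fixed $\beta_2$, but Theorem 3 does not.
2. **A single fixed loss.** Our freezing instance changes its loss over time, so rates for a fixed loss may be better.

## 7 CONCLUSION

This work extends the convergence theorem of ADA+ to unbounded gradients and makes it two-sided. The contributions are:

- **A sharp regret formula** for every admissible $\Phi$, non-increasing schedule and convex moment condition.
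- **A description of the optimal adjustment functions** under heavy tails, and of the values of $\beta_2$ that restore $\sqrt T$ regret under finite variance.
- **A provable benefit of concavity** over every affine adjustment function.

## A PROOF OF CONVERGENCE

### A.1 PROOF OF THEOREM 1

*Proof.* Let $c_t=\beta_{1t}/(1-\beta_{1t})$ for $t\le T$, and let $c_{T+1}=0$. Put $\delta_t=\theta_t-\theta_{t+1}$ and $\|x\|_t^2=\sum_ix_i^2/\eta_{t,i}$. Since $g_t=m_t+c_t(m_t-m_{t-1})$, summation by parts gives

$$\sum_t\langle g_t,\theta_t-u\rangle=\sum_t\big[\langle m_t,\theta_{t+1}-u\rangle+(1+c_t)\langle m_t,\delta_t\rangle\big]+\sum_t(c_t-c_{t+1})\langle m_t,\theta_{t+1}-u\rangle.\tag{A.1}$$

As $c_t$ is non-increasing and $|m_{t,i}|\le M_i$, the last sum is at most $\frac{\beta_1D}{1-\beta_1}\sum_iM_i$.

The point $\theta_{t+1}$ minimizes $\langle m_t,\theta\rangle+\frac12\|\theta-\theta_t\|_t^2$ over $\mathcal X$. Its optimality condition reads

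$$\langle m_t,\theta_{t+1}-u\rangle\le\tfrac12\|\theta_t-u\|_t^2-\tfrac12\|\theta_{t+1}-u\|_t^2-\tfrac12\|\delta_t\|_t^2.\tag{A.2}$$

Each $1/\eta_{t,i}$ is non-decreasing in $t$, so the first two terms on the right sum to at most $\sum_iD^2/(2\eta_{T,i})$.

Define

$$H_t(z)=\max_{\|\delta\|_\infty\le D}\big\{\langle z,\delta\rangle-\tfrac12\|\delta\|_t^2\big\}.$$

Taking $u=\theta_t$ in (A.2) gives $\|\delta_t\|_t^2\le\langle m_t,\delta_t\rangle$. The remaining terms therefore satisfy

$$(1+c_t)\langle m_t,\delta_t\rangle-\tfrac12\|\delta_t\|_t^2\le(1+2c_t)\big(\langle m_t,\delta_t\rangle-\tfrac12\|\delta_t\|_t^2\big)\le\frac{1+\beta_1}{1-\beta_1}H_t(m_t).$$

The function $H_t$ is convex, non-negative, zero at the origin and non-increasing in $t$. Hence $A_t=H_t(m_t)$, with $A_0=0$, obeys

$$A_t\le\beta_{1t}A_{t-1}+(1-\beta_{1t})H_t(g_t).\tag{A.3}$$

Equivalently, $A_t+c_t(A_t-A_{t-1})\le H_t(g_t)$. Since $\sum_tc_t(A_t-A_{t-1})=\sum_t(c_t-c_{t+1})A_t\ge0$, we obtain $\sum_tA_t\le\sum_tH_t(g_t)$. Finally, $H_t(g_t)\le\sum_i\min\{\eta_{t,i}g_{t,i}^2/2,\,D|g_{t,i}|\}$. $\square$

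### A.2 PROOF OF COROLLARY 1

*Proof.* Fix a coordinate with $M=M_i>0$, and let $Q_t=\sum_{j\le t}g_j^2$. We have

$$t\hat v_t\ge\sum_{j\le t}v_j\ge(1-\beta_2)\sum_{j\le t}|g_j|^p.$$

The last sum is at least $Q_t/M$ for $p=1$ and equals $Q_t$ for $p=2$. Whenever $g_t\ne0$, we also have $g_t^2/\sqrt{Q_t}\le2(\sqrt{Q_t}-\sqrt{Q_{t-1}})$. Thus ADAPLUS satisfies

$$\sum_t\eta_tg_t^2\le2\alpha\sqrt{MQ_T/(1-\beta_2)}.$$

AMSGRAD satisfies the same inequality without $M$. Substitute into (4.1). $\square$

### A.3 PROOF OF THEOREMS 2 AND 3

*Proof.* Rescale $\theta$ by $1/D$ and $g$ by $1/G$. Replace $\Phi$ by $\Phi(G\,\cdot)$ and $\alpha_t$ by $G\alpha_t/D$. This divides the regret by $DG$ and preserves $\lambda_t$, so we may assume $D=G=1$. Let $K$ be the constant of Lemma 2.

**Upper bound.** Fix a coordinate, and let $w_t(s)=s\min\{1,s\lambda_t(s)\}$. This function is non-decreasing because $\phi$ is admissible. By Lemma 2,

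$$\min\{\eta_tg_t^2/2,|g_t|\}\le Kw_t(|g_t|).$$

We have $w_t(s)\le\Lambda_t$ for $s\le1$, $w_t(s)\le\Lambda_t\Psi(s)$ for $1\le s\le S$, and $w_t(s)\le s$ for $s>S$. Lemma 1(a) then gives $\mathbb Ew_t(|g_t|)\le2\Lambda_t+S/T$.

For fixed $u$, convexity and (3.1) give $\mathbb E[f_t(\theta_t)-f_t(u)]\le\mathbb E\langle g_t,\theta_t-u\rangle$. Let $\tau$ attain the minimum in $F$, and apply Theorem 1 to the first $\tau$ rounds. Its proof is valid for every horizon. Each later round costs at most $\mathbb E\|g_t\|_1\le d$. By Lemmas 1(a) and 2,

$$\frac{\mathbb ER_T}{d}\le\frac{K}{2\lambda_\tau(S)}+(T-\tau)+\frac{2K(2J+S)+2S}{1-\beta_1}.$$

By Lemma 1(b), the right side is $O\big(K(F+J)/(1-\beta_1)\big)$.

**Lower bound.** Lemmas 3 and 4 give a one-dimensional instance with expected regret at least $c\max\{F,J\}$, where $c>0$ depends only on $K$ and $\beta_1$. On a cube, the projection acts coordinate by coordinate. Summing $d$ independent copies of the instance proves (4.4).

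**Unequal scales.** On a cube, the upper-bound argument applies separately to each sum $\sum_tg_{t,i}(\theta_{t,i}-u_i)$, with its own rescaling and its own $\tau$. The lower-bound instances can also be chosen separately. $\square$

*Remark.* If $\beta_{1t}\le\beta_1$ is not monotone, the lower bounds are unchanged. Inequality (A.3) still gives $\sum_tA_t\le\sum_tH_t(g_t)/(1-\beta_1)$. The last sum in (A.1) has expectation at most $dDG\sum_t|c_t-c_{t+1}|$. The upper bounds therefore hold with the additional term $O(dDG\sum_{t<T}|\beta_{1t}-\beta_{1,t+1}|)$.

### A.4 PROOF OF COROLLARY 2

In A.4–A.6 we keep the normalization $D=G=1$ and use the function $U$ of Lemma 5.

*Proof.* If $\Psi(s)\ge s^2$, the expression maximized in $U$ is at most $\min\{1/s,x/\phi(s)\}$. It is therefore largest at $s=1$, and

$$U(x)=\min\{T,\phi(S)/x\}+T\min\{1,x/\phi(1)\}.$$

Also $\phi(1)\le\phi(S)\le\sqrt T\phi(1)$. Hence $U(\alpha/\sqrt T)\asymp\sqrt T\phi(S)$ and $\inf_xU(x)\asymp\sqrt{T\phi(S)}$. Theorem 2 gives the first claim.

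With the function $\phi$ of Theorem 3, these estimates are uniform in $\beta_2$. For unbounded $\Phi$, the value $\phi(S)$ stays bounded exactly when $(1-\beta_2)^{1/p}T^{1/q}$ does. $\square$

### A.5 PROOF OF COROLLARY 3

*Proof.* Here $S=T^{1/q}$ and

$$U(x)\asymp\min\{T,S^a/x\}+T\max_{1\le s\le S}\min\{s^{1-q},\,xs^{2-q-a}\}.\tag{A.4}$$

First take $x=T^{-1/2}$.

- If $a\le1-q/2$, the last two entries cross at $s=T^{1/(2-2a)}\le S$. One is decreasing and the other non-decreasing, so the second term equals $Ts^{1-q}$. It dominates the first, because $Ts^{1-q}\ge S\ge S^a\sqrt T$.
- If $a>1-q/2$, then $s^{2-q-a}\le S^a$ on $[1,S]$, so the first term dominates.

Next minimize over $x$.

- If $a\le2-q$, then $U(S^{a-1})=O(S)$. Lemma 1(c) gives the matching lower bound.
- If $a>2-q$, the maximum in (A.4) is at $s=1$. Balancing $S^a/x$ against $Tx$ gives $\inf_xU(x)\asymp\sqrt{TS^a}$, since $S^a\le T$. $\square$

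### A.6 PROOF OF COROLLARY 4

*Proof.* Sufficiency in part 1 follows from Corollary 3. In part 2, the condition gives $s^{2-q}/\phi(s)\le CS^{2-q}/\phi(S)$ on $[1,S]$, so $U(\phi(S)/S)=O(S)$.

For necessity, suppose $U(x)\le CS$ with $C\ge1$. Put $L=(2C)^{1/(q-1)}$, and let $T$ be so large that $CS<T$ and $S\ge L$. The first term of $U$ gives

$$\phi(S)\le CSx.\tag{A.5}$$

For $1\le s\le S/L$, the second term gives $\min\{1,xs/\phi(s)\}\le C(s/S)^{q-1}\le1/2$. Therefore

$$xs/\phi(s)\le C(s/S)^{q-1}.\tag{A.6}$$

In part 1, $x=\alpha S^{-q/2}$. Using (A.5), and (A.6) at $s=S/L$, we get

$$(2\alpha/L)S^{1-q/2}\le\phi(S/L)\le\phi(S)\le C\alpha S^{1-q/2}.$$

In part 2, combining (A.5) and (A.6) gives $\phi(S)/\phi(s)\le C^2(S/s)^{2-q}$ for $s\le S/L$. For $S/L<s\le S$, admissibility gives $\phi(S)/\phi(s)\le L$.

Consecutive values of $S=T^{1/q}$ differ by a factor of at most $2$. Admissibility thus extends both conclusions to all real $S\ge1$, after changing the constants. $\square$

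### A.7 PROOF OF COROLLARY 5

*Proof.* Here $S=T^{2/3}$. Define

$$V(x)=\sum_{i=1}^d\left[\min\Big\{G_iT,\frac{\Phi(G_iS)}x\Big\}+T\max_{1\le s\le S}s^{-1/2}\min\Big\{G_i,\frac{xG_i^2s}{\Phi(G_is)}\Big\}\right].$$

By Theorem 2 and Lemma 5, the worst-case regret is $\Omega(V(\alpha_{\lceil T/2\rceil}))$ for every schedule. It is $O(V(\alpha_T))$ for schedules proportional to $1/\sqrt t$.

**ADAPLUS.** Here $x=\alpha_T=T^{-1/3}$ and $\sqrt s\le\Phi(s)\le\sqrt s+1$. Thus

$$V(x)\le\frac{\sqrt S\sum_ii^{-3/2}+d}{x}+Tx\sum_ii^{-9/2}\le7T^{2/3}.$$

Lemma 1(c), applied to the first coordinate, shows that this order is optimal.

**Affine $\Phi$.** Since $V$ depends only on $\Phi/x$, we may take $b_0=1$. We show that $V(x)\ge T^{19/27}/4$ for all $x>0$, and for this we may assume $V(x)\le T^{19/27}$.

The first coordinate then gives $(1+b_1S)/x\le T^{19/27}$. Hence $Tx\ge1$ and $b_1/x\le T^{1/27}$.

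If $x\le1$, each coordinate $i\le(Tx)^{1/3}$ contributes at least $1/x$, and there are at least $\frac12(Tx)^{1/3}$ such coordinates. So $T^{1/3}x^{-2/3}\le2T^{19/27}$, which implies $1/x\le3T^{15/27}$. This last inequality also holds if $x>1$.

Take $s=T^{14/27}\le S$ in the second term of the first coordinate. Then $\Phi(s)/(xs)=1/(xs)+b_1/x\le4T^{1/27}$, and so

$$V(x)\ge\frac{T\cdot T^{-7/27}}{4T^{1/27}}=\frac{T^{19/27}}4.\qquad\square$$

## B AUXILIARY LEMMAS

Throughout, $D=G=1$ and we consider one coordinate. Put $\kappa=(1-\beta_2)^{1/p}$. Then $\phi=\Phi$ in Theorem 2, and $\phi(s)=\Phi(\max\{1,\kappa s\})$ in Theorem 3. Both functions are admissible. All lower-bound instances use $\mathcal X=[-\frac12,\frac12]$. By convexity, $\Psi(s)/s$ is non-decreasing, so $\Psi(s)\le s$ for $s\le1$ and $\Psi(s)\ge s$ for $s\ge1$.

### B.1 PROOF OF LEMMA 1

**Lemma 1.**

*(a) $\mathbb E|g_t|\le1$, $\ \mathbb E[|g_t|\mathbf 1\{|g_t|>S\}]\le S/T$, and $\mathbb E\max_{t\le T}|g_t|\le2S$.*

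*(b) $S\le2(F+J)$.*

*(c) Every algorithm that observes only the $g_t$ has worst-case expected regret at least $S/8$.*

*Proof.* (a) The first bound follows from Jensen's inequality. For $S<s'\le s$ we have $\Psi(s)/s\ge\Psi(s')/s'>T/s'$. Letting $s'\downarrow S$ gives $s\le S\Psi(s)/T$, which proves the second bound. The third follows from $\max_t|g_t|\le S+\sum_t|g_t|\mathbf 1\{|g_t|>S\}$.

(b) Suppose $F<S/2$. The minimizing $\tau$ then satisfies $\tau>T/2$ and $S\lambda_\tau(S)>2$. Hence $\Lambda_t\ge S/\Psi(S)\ge S/T$ for all $t\le\tau$, and $J\ge S/2$.

(c) This is the classical two-point argument. For $\sigma=\pm1$, let $f_t(\theta)=\sigma S\theta/T$. Independently in each round, let $g_t=\sigma S$ with probability $1/T$, and $g_t=0$ otherwise. Run both signs with the same randomness. With probability $(1-1/T)^T\ge1/4$, all gradients vanish. The two runs then coincide, and their regrets sum to $S$. Both regrets are always non-negative, so one has expectation at least $S/8$. $\square$

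### B.2 PROOF OF LEMMA 2

**Lemma 2.** *There is $K\ge1$ such that*

$$\Phi(r_t)\ge\phi(|g_j|)/K\quad(j\le t),\qquad\mathbb E\,\Phi(r_T)\le K\phi(S).$$

*In Theorem 2 one can take $K=3/(1-\beta_2)$. In Theorem 3, $K$ depends only on $q/p$ and $\Phi(1)/\Phi(0)$.*

*Proof.* For $j\le t$ we have $\kappa|g_j|\le r_t\le\max_{k\le t}|g_k|$, and $\kappa\ge1-\beta_2$. For Theorem 2, the first inequality now follows from admissibility. The second follows from (2.1) and Lemma 1(a).

For Theorem 3, the first inequality follows from $\Phi(\kappa s)\ge\phi(s)\Phi(0)/\Phi(1)$. For the second, set

$$X_t=|g_t|^p,\qquad k=q/p,\qquad W=1/(1-\beta_2),\qquad B=\max\{e,W,T^{1/k}\}.$$

We claim that $\mathbb E\hat v_T\le C_kB/W$. For $k=1$ this follows from $\hat v_T\le\sum_tX_t/W$.

Let $k>1$, $k'=\min\{k,2\}$ and $X_t'=X_t\mathbf 1\{X_t\le B\}$. Since $\mathbb E_{t-1}X_t^k\le1$,

$$\mathbb E\sum_t(X_t-X_t')\le TB^{1-k}\le B,\qquad\mathbb E_{t-1}X_t'\le1,\qquad\mathbb E_{t-1}(X_t')^2\le B^{2-k'}.$$

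Take $\mu=(k'-1)(\log B)/B$. For $0\le x\le B$ and $0\le w\le1$, the power series of the exponential gives

$$e^{w\mu x}\le1+w\big(\mu x+(x/B)^2e^{\mu B}\big).$$

Thus $\mathbb E_{t-1}e^{w\mu X_t'}\le e^{w(\mu+1/B)}$. The weights in $Y_t=\sum_{j\le t}\beta_2^{t-j}X_j'$ sum to at most $W\le B$, so $\mathbb Ee^{\mu Y_t}\le e^{\mu B+1}$. By Jensen's inequality,

$$\mathbb E\max_{t\le T}Y_t\le\frac{\log T+\mu B+1}{\mu}\le B\Big(1+\frac{k+1}{k'-1}\Big).$$

The claim follows from $W\hat v_T\le\max_tY_t+\sum_t(X_t-X_t')$.

Finally, $B/W\le e\max\{1,\kappa S\}^p$. Jensen's inequality gives $\mathbb Er_T\le C_k'\max\{1,\kappa S\}$, and (2.1) completes the proof. $\square$

### B.3 PROOF OF LEMMA 3

**Lemma 3.** *Some instance satisfying (3.1) has $\mathbb ER_T\ge F/(128K)$.*

*Proof.* Let $n=\lceil F/2\rceil$ and $\tau=T-n+1$. Since $0<F\le T$, we have $\tau-1\ge\lfloor T/2\rfloor\ge T/3$. By definition, $F\le1/\lambda_\tau(S)+n-1$. Together with $n-1<F/2$, this gives

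$$(n-1)\lambda_\tau(S)\le1.$$

For $t<\tau$, let $f_t=0$. Let the $g_t$ be independent, equal to $S$ or $-S$ with probability $1/(2T)$ each, and zero otherwise. For $t\ge\tau$, let $f_t(\theta)=\sigma\ell\theta$ and $g_t=\sigma\ell$, where $\ell=1/(4K)$ and $\sigma=\pm1$. Condition (3.1) holds.

Run both signs with the same noise. The two runs have identical step sizes and the same $\theta_\tau$, and their momenta differ by at most $2\ell$. With probability at least $1-e^{-1/3}>1/4$, some gradient before round $\tau$ has size $S$. On this event, Lemma 2 gives $\eta_t\le K\lambda_\tau(S)$ for $t\ge\tau$. Projection is non-expansive, so

$$|\theta_t^+-\theta_t^-|\le2\ell K(n-1)\lambda_\tau(S)\le\tfrac12\qquad(\tau\le t\le T).$$

Consequently, on this event,

$$R_T^++R_T^-=\ell\sum_{t\ge\tau}(1+\theta_t^+-\theta_t^-)\ge\ell n/2.$$

Both regrets are always non-negative. One sign therefore has expected regret at least $\ell n/16\ge F/(128K)$. $\square$

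### B.4 PROOF OF LEMMA 4

**Lemma 4.** *Let $\ell=(1-\beta_1)/(32K)$. Some instance satisfying (3.1) has $\mathbb ER_T\ge\ell^2(1-\beta_1)J/768$.*

*Proof.* **Choice of the noise sizes.** The function $h_t(s)=s\min\{1,s\lambda_t(s)\}/\Psi(s)$ is continuous on $[1,S]$. Let $s_t$ be its smallest maximizer, and put $y_t=\min\{1,s_t\lambda_t(s_t)\}$. Then $\Lambda_t=s_ty_t/\Psi(s_t)$. We need two facts.

(i) If $s_t>1$, then $s_t\lambda_t(s_t)\le1$. Otherwise $h_t(s)=s/\Psi(s)$ near $s_t$. This function is non-increasing, so a smaller maximizer would exist.

(ii) The sequence $s_t$ is non-decreasing. Suppose $t<t'$ and $s_{t'}<s_t$. By (i) and the monotonicity of $s\lambda_t(s)$ in $s$, we have $h_{t'}=(\alpha_{t'}/\alpha_t)h_t$ on $[1,s_t]$. Then $h_t(s_{t'})<h_t(s_t)$ implies $h_{t'}(s_{t'})<h_{t'}(s_t)$, a contradiction.

**The instance.** Let $\rho_t=\ell/\Psi(s_t)$. Let the variables $\omega_t$ be independent, equal to $1$ or $-1$ with probability $\rho_t/2$ each, and zero otherwise. Put $\chi_t=1$ for Theorem 2, and $\chi_t=\mathbf 1\{v_{t-1}\le1\}$ for Theorem 3. With $\operatorname{sgn}0=1$, set

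$$f_t(\theta)=\ell|\theta|,\qquad g_t=\ell\operatorname{sgn}\theta_t+\chi_t\omega_ts_t/2.$$

If $\chi_t\omega_t\ne0$, then $s_t/4\le|g_t|\le s_t$. Otherwise $|g_t|=\ell$. Thus $\mathbb E_{t-1}\Psi(|g_t|)\le2\ell$, and (3.1) holds.

Similarly $\mathbb E|g_t|\le2\ell$, so $\mathbb E|m_t|\le2\ell$. In Theorem 3, $p\le q$ also gives $\mathbb Ev_t\le2\ell$. By Markov's inequality, in both cases,

$$\Pr(|m_{t-1}|\le8\ell,\ \chi_t=1)\ge\tfrac12.\tag{B.1}$$

In Theorem 2, fact (ii) gives $r_t\le s_t$. In Theorem 3, a round with $\chi_j\omega_j\ne0$ has $v_j\le1+(\kappa s_j)^p$, and every other round has $v_j\le\max\{v_{j-1},1\}$. By (ii), it follows that $r_t\le2\max\{1,\kappa s_t\}$. In both cases,

$$\eta_t\ge\lambda_t(s_t)/2.\tag{B.2}$$

**The cost of one large gradient.** For $t\le T/2$, let $n_t=\lceil s_t/2\rceil$. Then $t+n_t\le T$, because $s_t\le T$. Let $\mathcal A_t$ be the event that

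$$|m_{t-1}|\le8\ell,\qquad\chi_t=1,\qquad\omega_t=-\operatorname{sgn}\theta_t,\qquad\omega_j=0\ \text{ for }t<j<t+n_t.$$

By (ii), $\sum_{t<j<t+n_t}\rho_j\le s_t\rho_t/2\le1/2$. Independence and (B.1) give $\Pr(\mathcal A_t)\ge\rho_t/8$.

Suppose $\mathcal A_t$ occurs and $\theta_t\ge0$. The case $\theta_t<0$ is symmetric. Then

$$m_t\le8\ell-(1-\beta_1)s_t/2\le-(1-\beta_1)s_t/4.$$

By (B.2),

$$\theta_{t+1}\ge\min\{\tfrac12,(1-\beta_1)s_t\lambda_t(s_t)/8\}\ge(1-\beta_1)y_t/8.$$

For $t<j<t+n_t$ we have $m_j\le\ell$. Lemma 2 and $|g_t|\ge s_t/4$ give $\eta_j\le4K\lambda_t(s_t)$. There are no such rounds if $s_t=1$. If $s_t>1$, then by (i) they lower the iterate by at most

$$(s_t/2)\cdot4K\ell\lambda_t(s_t)=(1-\beta_1)y_t/16$$

in total. Hence, on $\mathcal A_t$, we have $|\theta_j|\ge(1-\beta_1)y_t/16$ for all $t<j\le t+n_t$.

**Summation.** If $\mathcal A_t$ and $\mathcal A_{t'}$ both occur with $t<t'$, then $t'\ge t+n_t$. The intervals $(t,t+n_t]$ of the events that occur are therefore disjoint. Since $R_T=\ell\sum_j|\theta_j|$,

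$$\mathbb ER_T\ge\ell\sum_{t\le T/2}\frac{\rho_t}8\cdot\frac{s_t}2\cdot\frac{(1-\beta_1)y_t}{16}=\frac{\ell^2(1-\beta_1)}{256}\sum_{t\le T/2}\Lambda_t.$$

The sequence $\Lambda_t$ is non-increasing, so the last sum is at least $J/3$. $\square$

### B.5 PROOF OF LEMMA 5

**Lemma 5.** *Define*

$$U(x)=\min\Big\{T,\frac{\phi(S)}x\Big\}+T\max_{1\le s\le S}\frac s{\Psi(s)}\min\Big\{1,\frac{xs}{\phi(s)}\Big\}.$$

*Every non-increasing schedule has $F+J\ge\frac12U(\alpha_{\lceil T/2\rceil})$, and every schedule $\alpha_t=\alpha/\sqrt t$ has $F+J\le2U(\alpha_T)$. Consequently, by (4.4),*

$$\mathfrak R_T^{\rm std}\asymp d\,U(\alpha/\sqrt T),\qquad\mathfrak R_T^{\rm opt}\asymp d\inf_{x>0}U(x).$$

*Proof.* Let $h=\lceil T/2\rceil$. If $\tau<h$, then $T-\tau\ge T/2$. If $\tau\ge h$, then $1/\lambda_\tau(S)\ge\phi(S)/\alpha_h$. Also $J\ge T\Lambda_h/2$. This proves the first inequality.

For $\alpha_t=\alpha/\sqrt t$, the choices $\tau\in\{0,T\}$ give $F\le\min\{T,\phi(S)/\alpha_T\}$. Moreover $\Lambda_t\le\sqrt{T/t}\,\Lambda_T$, so $J\le2T\Lambda_T$. This proves the second inequality.

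For this schedule $\alpha_T\le\alpha_h\le\sqrt2\,\alpha_T$. Multiplying $x$ by $c\ge1$ changes $U(x)$ by a factor of at most $c$. The two consequences follow. $\square$
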